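# The worst-case rank of unravelling ranked delegations

Claude

*Autonomous unpublished manuscript*

## Abstract

In smart voting, each agent ranks several delegations, possibly involving many delegates each, above a backup vote. An unravelling selects one entry per ballot so that all votes can be computed, and its rank is the sum of the selected positions. We ask how small a rank any procedure can guarantee for $n$ agents. For single-agent delegations we find the exact worst case, which is $n+\frac n2\log_2 n$ when $n$ is a power of two. Five of the six procedures of Colley, Grandi and Novaro can instead reach $\lfloor n^2/4\rfloor$. For any fixed finite set of delegation functions of maximum arity $k$, the worst case is $\Theta(n^k\log n)$. If no ballot names a delegate twice, the relevant parameter becomes the number $w$ of votes needed to witness the value of a delegation. For $w\ge2$ and a fixed finite set of Boolean functions that is monotone or closed under duality, the worst case is then $n^{1+(w-2)/(w-1)}$ up to polylogarithmic factors. It is thus nearly linear for majorities of three, and about $n^{3/2}$ for majorities of five. These upper bounds are attained in expected polynomial time.

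## 1 Introduction

Liquid democracy lets a voter pass her vote to someone she trusts, who may pass it on in turn. Since this can create cycles, Kotsialou and Riley [7] allow voters to rank several delegates. The *smart voting* model of Colley, Grandi and Novaro [3] also allows each ranked option to be a function of several votes, such as the majority opinion of three friends. A backup vote at the end of each ballot ensures that all cycles can be broken.

Breaking cycles has a cost, as some agents must be represented by options they trust less. In [3] this cost is the *rank* of an unravelling, i.e., the sum of the preference levels that it uses. The procedure MinSum minimises the rank but is NP-hard in general, while four greedy procedures run in polynomial time but come with no guarantee on the rank.

This leaves open what can be promised to the voters. If everyone submits a long list, will the average agent be served near the top of hers? In this paper we construct profiles that limit such promises for every procedure, whatever its running time. We then give efficient procedures that meet these limits exactly, up to a constant factor, or up to logarithmic factors, depending on the ballots allowed.

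### 1.1 Our contribution

In Section 2 we recall the model. In Section 3 we study the valid ballots of [3], in which no delegation is repeated. For single-agent delegations we determine the worst-case rank of MinSum exactly, for every number $n$ of agents (Theorem 1). For every finite language of arity $k$ we show that it is $\Theta(n^k\log n)$ (Theorem 2). The latter lower bound uses long ballots that name the same delegate many times.

In Section 4 we prove our main results, on *repetition-free* ballots, where each delegate is named at most once. Suppose that ballots contain at most $\ell$ delegations, and that the value of a delegation is always witnessed by $w$ of its votes. On any fixed finite domain, there is an unravelling whose average level is
$$O(\log^3\ell)\ \text{ if } w=2,\qquad O\big(\ell^{(w-2)/(w-1)}\log^2\ell\big)\ \text{ if } w\ge3$$
(Theorem 4). Conversely, take a finite Boolean language that is monotone or closed under duality, and let $w$ be the least such witness size. Then some profiles force an average level of $\Omega(\log^2\ell)$ and $\Omega(\ell^{(w-2)/(w-1)}/\log\ell)$, respectively (Theorem 3). This settles the exponent of $\ell$, though not the power of the logarithm.

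In Section 5 we show that MinMax and the four greedy procedures can have average level $\Omega(n)$, already for single-agent delegations. We conclude in Section 6.

### 1.2 Related work

**Ranked delegations.** Tyrovolas, Constantinescu and Elkind [10] classify the complexity of MinSum and MinMax for monotone Boolean delegations. Counting levels from zero, they show that MinSum is hard to approximate within $n^{1-\varepsilon}$ beyond single-agent delegations. Their results concern finding the optimum, whereas ours concern its value and need no complexity assumption. Brill et al. [1] measure average ranks experimentally, in a single-agent model without backup votes. Kavitha et al. [5] prove a tight logarithmic bound for a different measure, the unpopularity factor of a branching. We know of no earlier worst-case bound on the rank beyond the trivial $n(\ell+1)$.

**Spanoids.** The closest work to Section 4 is by Dvir, Gopi, Gu and Wigderson [4]. They consider $n$ points, each of which can be inferred from any of $\Omega(n)$ disjoint $w$-sets, and ask how many points are needed to infer all the others. The worst case is $\Theta(\log n)$ for $w=2$, and $n^{(w-2)/(w-1)}$ up to logarithmic factors for $w\ge3$. Our lower bounds adapt their Hadamard and random examples. Our upper bound borrows the idea of sampling all but one element of an inferring set.

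Their upper bound does not imply ours, for two reasons. First, their inference rules are fixed. Here, two delegates determine a majority of three only if they agree, and this depends on how they were themselves unravelled. Second, their inferences are free, whereas the rank charges each inference by its position in a ballot.

**Other techniques.** Theorem 1 uses the standard analysis of merging smaller sets into larger ones [8]. Theorem 2 uses a random ordering, as do the bounds of Tamo, Barg and Frolov [9] for codes with several recovering sets.

## 2 Smart voting

In this section we recall the definitions of [3] and introduce our restrictions on ballots.

### 2.1 Smart ballots

A set $\mathcal N$ of $n$ agents votes on an issue with a finite domain $\mathcal D$ of size $d\ge2$.

**Definition 1 (Valid ballot).** A *ballot* of agent $a$ is a list
$$(S_a^1,F_a^1)>\dots>(S_a^{\ell_a},F_a^{\ell_a})>x_a .$$
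Each *delegation* $(S_a^h,F_a^h)$ consists of a set of delegates $S_a^h\subseteq\mathcal N$ and a non-constant function $F_a^h:\mathcal D^{S_a^h}\to\mathcal D$. The last entry $x_a\in\mathcal D$ is the *backup vote*. The ballot is *valid* if $a$ is not one of her own delegates and no two of her delegations are equivalent as functions of the agents' votes.

The position of an entry is its *level*, so the backup vote has level $\ell_a+1$. An agent with $\ell_a=0$ is a *direct voter*. A *profile* $\boldsymbol B$ consists of one valid ballot per agent.

### 2.2 Unravelling procedures

Given some of the votes, a value is the *necessary winner* of a delegation if every completion of these votes yields that value [6].

**Definition 2 (Consistent certificate).** A *partial unravelling* is a sequence of distinct agents, each with a level of her ballot. The entry at that level must be either her backup vote or a delegation that has a necessary winner given the votes of the earlier agents. She receives the resulting vote. If all agents occur, the vector $\mathbf c$ of their levels is a *consistent certificate*, and $\mathrm{rank}(\mathbf c)=\sum_a\mathbf c_a$.

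We write $\mathrm{opt}(\boldsymbol B)$ for the least rank of a consistent certificate. MinSum selects the certificates attaining it, and MinMax selects those minimising $\max_a\mathbf c_a$.

Each of the four greedy procedures **U**, **DU**, **RU** and **DRU** repeatedly finds the smallest level at which some agent without a vote can receive one. It then gives votes at that level to some or all such agents. We will not need the differences between them.

### 2.3 Language restrictions

A *language* $\mathcal L$ is a finite non-empty set of non-constant functions $F:\mathcal D^p\to\mathcal D$, each depending on all of its arguments. Its *arity* is the largest such $p$. In an *$\mathcal L$-profile*, every delegation applies a function of $\mathcal L$ to distinct agents. The language Liquid contains only the identity function.

A language on $\{0,1\}$ is *monotone* if all of its functions are. It is *closed under duality* if, with each $F$, it contains $F^*(x)=1-F(\mathbf 1-x)$.

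**Definition 3 (Repetition-free profile).** A profile is *repetition-free* if, for each agent $a$, the sets $S_a^1,\dots,S_a^{\ell_a}$ are pairwise disjoint.

For Liquid this coincides with validity. For multi-agent delegations it asks that each new option consult new people.

**Definition 4 (Width).** A set $W$ of arguments is a *witness* for $F$ at $x$ if every input agreeing with $x$ on $W$ has value $F(x)$. The *width* of $F$ is the least $w$ such that $F$ has a witness of size at most $w$ at every input. The width of a language is the largest width of its functions.

Width is usually called certificate complexity [2]; we rename it to avoid a clash with Definition 2.

**Example 1.** On a binary issue, the majority of $2w-1$ votes has width $w$, as do the conjunction and the disjunction of $w$ votes.

## 3 The rank of valid profiles

In this section we assume only validity, starting with single-agent delegations.

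### 3.1 Single-agent delegations

Let $\nu(n)$ be the total number of ones in the binary expansions of $0,\dots,n-1$. Separating these numbers by their last digit gives
$$\nu(n)=\nu(\lceil n/2\rceil)+\nu(\lfloor n/2\rfloor)+\lfloor n/2\rfloor. \tag{1}$$
It is known [8] that, for all $s,s'\ge1$,
$$\nu(s+s')\ge\nu(s)+\nu(s')+\min(s,s'). \tag{2}$$
Moreover, $\nu(n)=\frac n2\log_2n-O(n)$, with no error term when $n$ is a power of two.

**Theorem 1.** *The maximum of $\mathrm{opt}(\boldsymbol B)$ over all Liquid profiles with $n$ agents is exactly $n+\nu(n)$.*

*Proof.* For the upper bound we maintain disjoint groups of agents, initially singletons. Each group has a leader, who has no level yet. Its other members have been assigned delegations that lead to the leader.

Take a smallest group, of size $s$. By validity, at most $s-1$ delegations of its leader name members of the group. Hence she has an entry at some level $h\le s$ that is her backup vote or a delegation out of the group. Assign her this level. If the entry names a member of another group, merge the two groups under the other leader. Otherwise it is her backup vote or names an agent who already has a vote. The whole group then receives votes and is removed.

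By (2) and induction, the levels of the non-leaders in a group of size $s$ sum to at most $\nu(s)$. A removed group of size $s$ therefore contributes at most $\nu(s)+s$. By (2) again, the rank is at most $\nu(n)+n$.

For the lower bound, split $\mathcal N$ into two blocks whose sizes differ by at most one, and continue recursively down to singletons. We also count $\mathcal N$ as a block. Each agent lists all other agents, in such a way that, for every block containing her, the other members of that block come first. In any unravelling, the first agent of a block $S$ to receive a vote then has level at least $|S|$.

Associate with each agent the largest block in which she is first. The associated blocks are $\mathcal N$ and, for each block $S$ that is split, the half not containing the first agent of $S$. The rank is thus at least $n+\sum_S\lfloor|S|/2\rfloor$, which is $n+\nu(n)$ by (1). ∎

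**Example 2.** For four agents the construction can be taken to be
$$a:\ b>c>e>1,\qquad b:\ a>c>e>1,\qquad c:\ e>a>b>0,\qquad e:\ c>a>b>0.$$
The first agent to receive a vote has level 4, and the first agent of the other pair has level at least 2. The certificate $(4,1,2,1)$ is therefore optimal, with rank $8=4+\nu(4)$.

### 3.2 Multi-agent delegations

With several delegates, an agent can restate essentially the same delegation in many inequivalent ways. The next result measures the effect.

**Theorem 2.** *For every fixed language $\mathcal L$ of arity $k$, the maximum of $\mathrm{opt}(\boldsymbol B)$ over all $\mathcal L$-profiles with $n$ agents is $\Theta(n^k\log n)$.*

*Proof.* Assume $n>k$. For the upper bound, order the agents uniformly at random. Give each agent her first delegation whose delegates all precede her, or her backup vote if there is none.

Fix an agent $a$, and let $Q=\binom{n-1}k$ and $\lambda=k!\,|\mathcal L|$. A given $k$-set contains the delegate sets of at most $\lambda$ of her delegations. So, for $h\le\ell_a$, at least $h/\lambda$ of the $k$-subsets of $\mathcal N\setminus\{a\}$ contain one of $S_a^1,\dots,S_a^h$. In particular, $\ell_a\le\lambda Q$.

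Condition on $a$ having $i$ predecessors. They can be generated by drawing $r=\lfloor i/k\rfloor$ independent uniform $k$-subsets and completing their union at random. Hence $\Pr(\mathbf c_a>h)\le(1-h/(\lambda Q))^r$, and
$$\mathbb E[\mathbf c_a]\le1+\sum_{h=1}^{\lambda Q}\Big(1-\frac h{\lambda Q}\Big)^r\le1+\frac{\lambda Q}{r+1}\le1+\frac{k\lambda Q}{i+1}.$$
Averaging over $i\in\{0,\dots,n-1\}$ and summing over the agents gives expected rank $O(n^k\log n)$.

For the lower bound, take $F\in\mathcal L$ of arity $k$, and values $z_2,\dots,z_k$ such that $F(\cdot,z_2,\dots,z_k)$ is not constant. Let $g=\lfloor n/k\rfloor$. For each $i\in\{2,\dots,k\}$, create a group of $g$ direct voters for $z_i$. Give the other $n'\ge n/k$ agents the Liquid profile of Theorem 1. Then replace each delegation to $b$ by the $g^{k-1}$ delegations $F(b,b_2,\dots,b_k)$, where $b_i$ ranges over group $i$. All delegations of a ballot depend on different sets of agents, so the ballots are valid.

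None of the delegations replacing $b$ has a necessary winner before $b$ has a vote. Thus, if $\mathbf c$ is consistent, the levels $\lceil\mathbf c_a/g^{k-1}\rceil$ form a consistent certificate of the Liquid profile. It follows that $\mathrm{rank}(\mathbf c)\ge g^{k-1}\nu(n')=\Omega(n^k\log n)$. ∎

The procedure in the proof of Theorem 1 runs in polynomial time. That of Theorem 2 can be repeated until the rank is at most twice the bound on its expectation, which takes expected polynomial time.

## 4 The rank of repetition-free profiles

We now exclude the repetitions used in Theorem 2. Throughout this section $w\ge2$ is fixed, and
$$\alpha=\frac{w-2}{w-1}.$$

### 4.1 Lower bounds

We first reduce the problem to one without votes. A *$k$-design* is a finite set $Y$ of points in which each point $v$ has a list $T_1(v),\dots,T_r(v)$ of pairwise disjoint $k$-subsets of $Y\setminus\{v\}$. A map $h:Y\to\{1,\dots,r+1\}$ is *$w$-feasible* if $Y$ can be ordered so that each $v$ with $h(v)\le r$ is preceded by at least $w$ points of $T_{h(v)}(v)$. Its *cost* is $\sum_vh(v)$.

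**Lemma 1.** *Let $\mathcal L$ be a language on $\{0,1\}$ of arity $k$ and width $w$ that is monotone or closed under duality. For every $k$-design on $Y$, there is a repetition-free $\mathcal L$-profile with $2|Y|$ agents whose optimal rank is at least the least cost of a $w$-feasible map.*

*Proof.* Choose $F\in\mathcal L$ and an input $x=(x_1,\dots,x_p)$ at which every witness has size at least $w$. The agents are the pairs $(v,b)\in Y\times\{0,1\}$, and the backup vote of $(v,b)$ is $b$. The $j$th delegation of $(v,F(x))$ is
$$F\big((v_1,x_1),\dots,(v_p,x_p)\big),$$
where $v_1,\dots,v_p$ are distinct points of $T_j(v)$. If $\mathcal L$ is monotone, the agent $(v,1-F(x))$ is a direct voter. Otherwise, her $j$th delegation is $F^*((v_1,1-x_1),\dots,(v_p,1-x_p))$.

By induction along any unravelling, each agent $(v,b)$ receives the vote $b$. Whenever a delegation is used, its earlier delegates therefore occupy a witness for $F$ at $x$. In the monotone case, this remains a witness after deleting the arguments with $x_i\ne F(x)$, which are those occupied by direct voters. In both cases, at least $w$ of the earlier delegates are delegating agents.

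For each point $v$, take the first delegating agent of the form $(v,b)$ to receive a vote, and let $h(v)$ be her level. Ordering the points as these agents are ordered shows that $h$ is $w$-feasible. Its cost is at most the rank. ∎

For width two, we nest affine spaces so that every scale contributes to the cost.

**Lemma 2.** *Let $q>k$ be prime and $m\ge1$. There is a $k$-design on $q^m$ points in which every $2$-feasible map costs at least $q^{m-1}\sum_{j=1}^m(j+1)$.*

*Proof.* Let $Y=\mathbb F_q^m$, and fix subspaces $E_1\subset\dots\subset E_m$ with $\dim E_j=j$. Put $r_j=(q^j-1)/(q-1)$ for $0\le j\le m$. Each point $v$ orders the lines through it so that, for every $j$, the first $r_j$ are those contained in $v+E_j$. Let $T_i(v)$ consist of $k$ other points of its $i$th line.

Let $h$ be $2$-feasible, and let $A$ be a coset of $E_j$. A point $v\in A$ with $h(v)\le r_j$ lies on a line through two earlier points of $A$. Hence the points of $A$ with $h(v)>r_j$ affinely span $A$, and there are at least $j+1$ of them. As there are $q^{m-j}$ cosets,
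$$\sum_vh(v)\ \ge\ \sum_{j=1}^m(r_j-r_{j-1})\,\big|\{v:h(v)>r_j\}\big|\ \ge\ \sum_{j=1}^mq^{j-1}(j+1)q^{m-j}.\qquad∎$$

For larger widths we use random lists, following [4].

**Lemma 3.** *Fix $k\ge w\ge3$. For all large $N$, there is a $k$-design on $N$ points in which every $w$-feasible map costs $\Omega(N^{1+\alpha}/\log N)$.*

*Proof.* Independently for each $v$, take $r=\lfloor(N-1)/k\rfloor$ consecutive $k$-sets from a uniformly random ordering of $Y\setminus\{v\}$. Put $\eta=1/200$, define $\varepsilon$ by $2^k\varepsilon^{w-1}=\eta$, and let
$$s=\lfloor\varepsilon N^\alpha\rfloor,\qquad g=\lfloor s/\log_2N\rfloor.$$

For an $s$-set $A$, call $v\in A$ *covered* if some $T_j(v)$ has at least $w$ points in $A$. For fixed $A$ these events are independent. Each has probability at most $2^kN(s/N)^w\le\eta s/N$. The probability that some $s$-set has at least $s-g$ covered points is therefore at most
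$$\Big(\frac{eN}s\Big)^s2^s\Big(\frac{\eta s}N\Big)^{s-g}=(2e)^s\eta^{s-g}\Big(\frac Ns\Big)^g\le(4e\sqrt\eta)^s<1,$$
where we used $g\le s/2$ and $N^g\le2^s$.

Fix a design with no such set, and let $h$ be $w$-feasible. Among the first $s$ points of its ordering, more than $g$ are not covered, and these have $h(v)=r+1$. The cost is thus at least $(r+1)s/\log_2N$. ∎

Combining the three lemmas, we obtain the lower bounds.

**Theorem 3.** *Fix a language $\mathcal L$ on $\{0,1\}$ of width $w\ge2$ that is monotone or closed under duality. For all large $\ell$ and all $n\ge\ell$, there is a repetition-free $\mathcal L$-profile $\boldsymbol B$ with $n$ agents and at most $\ell$ delegations per ballot such that*
$$\mathrm{opt}(\boldsymbol B)=\begin{cases}\Omega(n\log^2\ell)&\text{if }w=2,\\ \Omega(n\,\ell^\alpha/\log\ell)&\text{if }w\ge3.\end{cases}$$

*Proof.* Take the largest design with at most $\ell/2$ points given by Lemma 2, for a fixed prime $q$, or by Lemma 3. Lemma 1 turns it into a profile with $\Theta(\ell)$ agents and the required average level. This profile is repetition-free and has at most $\ell$ agents, so each ballot has fewer than $\ell$ delegations. Take as many disjoint copies as fit into $n$ agents, and let the remaining agents vote directly. The copies contain at least half of the agents. ∎

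### 4.2 Upper bounds

We now match these bounds up to logarithmic factors. The proof extends an arbitrary partial unravelling, at low cost, to a constant fraction of the remaining agents. We first decide which votes these agents are to receive, and then find short derivations of those votes.

Fix a partial unravelling of a repetition-free profile whose delegations have width at most $w$. Let $U$ be the set of agents without a vote, and let $u=|U|$. A *plan* is a map $\tau:U\to\mathcal D$. A set $P\subseteq U$ is a *premise* of $v\in U$ at level $h$ if her $h$th entry yields $\tau(v)$ from the votes outside $U$ together with the planned votes on $P$. In particular, if $\tau(v)=x_v$ then the empty set is a premise at level $\ell_v+1$.

The first lemma finds a plan under which agents can be arranged in layers, each with many premises in the layer before. An agent may belong to several layers.

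**Lemma 4.** *There are constants $\gamma\in(0,1)$ and $t^*$, depending only on $d$ and $w$, with the following property. Let $t_1,\dots,t_M\ge t^*$ be integers with $M-j\le\gamma t_j$ for all $j$. Then there are a plan $\tau$ and sets $V_0,\dots,V_M\subseteq U$, with $|V_M|\ge u/(2d)$, such that:*

1. *every $v\in V_0$ has $\tau(v)=x_v$;*
2. *for $j\ge1$, every $v\in V_j$ has, at levels at most $t_j$, either the empty premise or at least $\gamma t_j$ pairwise disjoint non-empty premises of size at most $w$ contained in $V_{j-1}$.*

*Proof.* We define vote vectors $\beta_0,\dots,\beta_M$, all of which agree with the actual votes outside $U$. For $v\in U$, let $\beta_j(v)=x_v$ if $j=0$ or $\ell_v<t_j$.

Otherwise, evaluate the first $t_j$ delegations of $v$ on $\beta_{j-1}$, and let $\beta_j(v)$ be a most frequent value. For each delegation with this value, choose a witness of size at most $w$ at $\beta_{j-1}$ and intersect it with $U$. This gives a list $\mathcal P_j(v)$ of between $t_j/d$ and $t_j$ sets. They are pairwise disjoint because the profile is repetition-free.

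Set $\rho=d^{-w-1}$, $A=4w/\rho$ and $\gamma=\rho/(16\ln(2A))$, and choose $\tau$ uniformly at random. Recursively in $j$, say that $v$ *fails at $j$* if $\mathcal P_j(v)$ is defined and fewer than $\gamma t_j$ of its sets are contained in $V_{j-1}$. Let
$$V_j=\{v\in U:\ \tau(v)=\beta_j(v)\text{ and }v\text{ does not fail at }j\}.$$
Since $\tau$ agrees with $\beta_{j-1}$ on $V_{j-1}$, properties 1 and 2 hold for every $\tau$.

Let $\delta_j$ be the largest probability that a given agent fails at $j$, so that $\delta_0=0$. As $\gamma\le\rho/4$, if $v$ fails at $j$ then one of the following occurs.

- The plan agrees with $\beta_{j-1}$ on fewer than $\rho t_j/2$ sets of $\mathcal P_j(v)$. These agreements are independent and their expected number is at least $\rho t_j$. By the Chernoff bound, this has probability at most $e^{-\rho t_j/8}$.
- At least $\rho t_j/4$ sets of $\mathcal P_j(v)$ contain an agent who fails at $j-1$. The expected number of such sets is at most $wt_j\delta_{j-1}$. By Markov's inequality, this has probability at most $A\delta_{j-1}$.

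Thus $\delta_j\le e^{-\rho t_j/8}+A\delta_{j-1}$. The hypothesis $M-j\le\gamma t_j$ gives $(2A)^{M-j}\le e^{\rho t_j/16}$, so
$$\delta_M\le\sum_{j=1}^MA^{M-j}e^{-\rho t_j/8}\le\sum_{j=1}^M2^{j-M}e^{-\rho t_j/16}\le2e^{-\rho t^*/16}.$$
For large $t^*$ this is at most $1/(2d)$, and then $\mathbb E|V_M|\ge u/d-u/(2d)$. ∎

Deriving one vote through $m$ layers could involve $w^m$ agents. The next lemma shows that, after paying for a small shared set of agents, each derivation needs only a path. We call a pair $(v,j)$ with $v\in V_j$ a *node of layer $j$*.

**Lemma 5.** *Let $s\ge2$ and $m\ge8\ln s$ be integers, and let $V_0,\dots,V_m\subseteq U$. Suppose that each node of a layer $j\ge1$ is given either the empty premise, or $s$ pairwise disjoint non-empty premises of size at most $w$ contained in $V_{j-1}$. Then we can mark $O(mu\,s^{-1/(w-1)})$ nodes and, for each node $(v,j)$ with $j\ge1$, select one of its premises $P$, so that:*

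1. *if $P\neq\emptyset$, the node has a* parent *$(b,j-1)$ with $b\in P$, and every other agent of $P$ has a marked node in a layer below $j$;*
2. *whenever following parents from layer $m$ leads to layer $0$, the node reached there is marked.*

*The implied constant depends only on $w$.*

*Proof.* Put $p=s^{-1/(w-1)}$, $\Lambda=6^4$ and $C=16\Lambda$. In each non-empty premise of a node $(v,j)$, fix one agent $b$. Call $(b,j-1)$ the *pivot* of the premise, and call the other agents its *side agents*. The parent of a node will be the pivot of its selected premise. Nodes given the empty premise select it and have no parent.

*Default premises.* Put each agent in a set $X$ independently with probability $(\ln s/s)^{1/(w-1)}$. For a node with $s$ premises, the probability that none of them has all its side agents in $X$ is at most $(1-\ln s/s)^s\le1/s$. For each node where this happens, add the side agents of one premise to $X$. Then
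$$\mathbb E|X|\le u(\ln s/s)^{1/(w-1)}+wmu/s=O(mup).$$
Fix an $X$ of this size, and mark the lowest node, if any, of each of its agents. For each node with $s$ premises, fix a *default* premise whose side agents lie in $X$.

*Selecting premises.* We treat the layers $j=1,\dots,m$ in turn. The *root* of a node is the node of layer $0$ reached from it by following parents, if there is one; a node of layer $0$ is its own root. Some nodes will be said to *slip*. We write $\sigma(\xi)$ for the number of slipping nodes among a node $\xi$ and its ancestors.

At step $j$, call a root *heavy* if it is the root of more than $s/C$ nodes of layer $j-1$. Mark the heavy roots, of which there are at most $Cu/s$. Then make the following independent random choices. Each node of layer $0$ *wins step $j$* with probability $1/2$. Each node of layer $j-1$ is *sampled*, and marked, with probability $\min(1,Cp)$.

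Consider a node $\xi$ of layer $j$ with $s$ premises. Its *candidates* are the $s'=\lceil s/2\rceil$ premises whose pivots have the smallest values of $\sigma$, with ties broken in a fixed way. A candidate is *good* if both of the following hold:

- (a) its pivot has no root, or has a root that is heavy or wins step $j$;
- (b) the nodes of its side agents in layer $j-1$ are all sampled.

If there is a good candidate, $\xi$ selects one. Otherwise $\xi$ slips and selects its default premise. Property 1 holds in both cases.

*Slips are rare.* Condition on the steps before $j$. The expected number of candidates of $\xi$ satisfying (a) is at least $s'/2$. The pivots are distinct, so a root that is not heavy affects at most $s/C$ candidates. The variance of this number is therefore at most $s's/(4C)\le s'^2/(2C)$. By Chebyshev's inequality, it is below $s'/4$ with probability at most $8/C$.

Each candidate satisfies (b) with probability at least $\min(1,C/s)$, independently of the other candidates and of the wins. Hence $\xi$ slips with conditional probability at most
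$$8/C+e^{-C/8}\le16/C=1/\Lambda.$$

For any candidate, at least half of the $s$ pivots of $\xi$ have a value of $\sigma$ at least as large as that of the candidate's pivot. Writing $\zeta_0$ for the default pivot, we obtain
$$\Lambda^{\sigma(\xi)}\le\frac2s\sum_{\text{pivots }\zeta\text{ of }\xi}\Lambda^{\sigma(\zeta)}+\mathbf 1[\xi\text{ slips}]\cdot\Lambda^{1+\sigma(\zeta_0)}.$$
Nodes without a parent have $\sigma=0$. Taking expectations, induction gives $\mathbb E[\Lambda^{\sigma(\xi)}]\le3^j$ for every node $\xi$ of layer $j$. For a node of layer $m$, Markov's inequality then yields
$$\Pr\big(\sigma(\xi)\ge m/4\big)\le3^m/6^m\le1/s.$$

*Final marks.* Mark the root, if any, of each node of layer $m$ with $\sigma\ge m/4$. Also mark each node of layer $0$ that wins at least $3m/4$ steps. By Hoeffding's inequality, a given node does so with probability at most $e^{-m/8}\le1/s$. These two rules add at most $2u/s$ marks in expectation.

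To check property 2, take a node of layer $m$ that has a root. If its value of $\sigma$ is at least $m/4$, or the root was ever heavy, then the root is marked. Otherwise, in more than $3m/4$ of the layers $1,\dots,m$, the node on its path did not slip. By (a), the root won each of those steps, and so it is marked.

Finally, the expected number of marks is at most $O(mup)+m(Cu/s+Cup)+2u/s$. Since $1/s\le p$, this is $O(mup)$. ∎

We apply Lemma 5 once for each power of two, so that few agents need to use the lower parts of their ballots.

**Theorem 4.** *Fix a finite domain and $w\ge2$. Let $\boldsymbol B$ be a repetition-free profile with $n$ agents and at most $\ell$ delegations per ballot, where $\ell\ge2$ and all delegations have width at most $w$. Then*
$$\mathrm{opt}(\boldsymbol B)=\begin{cases}O(n\log^3\ell)&\text{if }w=2,\\ O(n\,\ell^\alpha\log^2\ell)&\text{if }w\ge3.\end{cases}$$
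*If necessary winners can be computed in polynomial time, a certificate within this bound can be found in expected polynomial time.*

*Proof.* Let $I=\lceil\log_2(\ell+1)\rceil$. Choose a constant $i_0\ge1$ such that $2^i\ge t^*$ and $3i(i+1)\le\gamma2^i$ for all $i\ge i_0$. If $I<i_0$, the backup votes give rank $O(n)$. Assume therefore that $I\ge i_0$, and consider a partial unravelling that leaves $u>0$ agents without a vote.

*Phases.* After layer $0$, arrange consecutive phases numbered $I,I-1,\dots,i_0$. Phase $i$ consists of $6i$ layers $j$, each with $t_j=2^i$. Its *base* is the layer just before it. If $M$ is the last layer and $j$ lies in phase $i$, then $M-j\le3i(i+1)\le\gamma t_j$. Lemma 4 thus provides a plan $\tau$ and sets $V_0,\dots,V_M$.

Apply Lemma 5 to each phase $i$ together with its base, with $s=\lceil\gamma2^i\rceil$ and $m=6i\ge8\ln s$. This marks $O(iu\,2^{-i/(w-1)})$ nodes. It also selects a premise of level at most $2^i$ for every node of the phase. Nodes of layer $0$ select the empty premise given by their backup vote, at a level at most $2^I$. Lastly, mark all nodes of layer $M$.

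*Extending the unravelling.* The *trail* of a marked node starts at that node and follows parents. It ends at a node without a parent, or just before the next marked node. Call a node *active* if it lies on a trail.

By property 1 of Lemma 5, every agent in the selected premise of an active node has an active node in a lower layer. Process the active nodes $(v,j)$ by increasing $j$. If $v$ has no vote yet, give her the vote $\tau(v)$ at the level of the selected premise. Every vote given agrees with $\tau$, so this is a legitimate extension of the partial unravelling. It includes all of $V_M$, and hence at least $u/(2d)$ new agents.

*Cost.* Consider a node marked in the application of Lemma 5 to phase $i<I$. The base of phase $i$ is the last layer of phase $i+1$. By property 2 for phase $i+1$, the trail of the node ends before entering the base of phase $i+1$. It therefore has $O(i)$ nodes, each with a premise of level at most $2^{i+1}$. The same bounds hold for $i=I$, since only layer $0$ precedes that phase. They also hold, with $i=i_0$, for the at most $u$ nodes of layer $M$. The new levels thus sum to at most
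$$O(u)+\sum_{i=i_0}^IO\big(iu\,2^{-i/(w-1)}\cdot i\,2^{i+1}\big)=O\Big(u\sum_{i=1}^Ii^2\,2^{\alpha i}\Big).$$
This is $O(u\log^3\ell)$ if $\alpha=0$, and $O(u\,\ell^\alpha\log^2\ell)$ if $\alpha>0$.

Start from the empty unravelling and repeat this extension. The successive values of $u$ decrease geometrically, so they sum to $O(n)$, which proves the bound.

*Running time.* Witnesses are found by trying all sets of at most $w$ delegates. In Lemma 4, a random plan has $|V_M|\ge u/(4d)$ with probability at least $1/(4d)$, and this size suffices. In Lemma 5, each of $|X|$ and the number of marks is within twice the bound on its expectation with probability at least $1/2$. All these conditions can be checked, so we repeat each random choice until it succeeds. ∎

The condition on necessary winners holds for every fixed language. It also holds for the complete DNF ballots of [3], by Proposition 2 of that paper.

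## 5 Comparing the unravelling procedures

MinSum satisfies all of our upper bounds by definition. In this section we show that the other five procedures of [3] do not.

### 5.1 Greedy procedures and MinMax

**Proposition 1.** *Let $n\ge4$. For each of* **U**, **DU**, **RU**, **DRU** *and MinMax, there is a Liquid profile with $n$ agents and $\mathrm{opt}(\boldsymbol B)\le3n/2$ on which every certificate of the procedure has rank at least $\lfloor n^2/4\rfloor$.*

*Proof.* Let $h=\lfloor n/2\rfloor$, so that $h(n-h)=\lfloor n^2/4\rfloor$. Number the agents from $1$ to $n$. Delegates are always listed in increasing order.

For the greedy procedures, let each agent of $K=\{1,\dots,h+1\}$ list the other $h$ members of $K$. Every agent outside $K$ lists $1,\dots,h-1$. The first member of $K$ to receive a vote must use level $h+1$. Until then, agents outside $K$ can receive a vote only at level $h$. A greedy procedure therefore gives all of them level $h$ first, and the rank is at least $h(n-h)$.

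For MinMax, let each agent $i\le h$ list the other members of $\{1,\dots,h+1\}$. Each agent $i$ with $h<i<n$ lists $1,\dots,h-1,i+1$, and agent $n$ lists $1,\dots,h-1$. Giving everyone level $h$ is consistent, so MinMax uses no larger level. For $i>h$, the first agent of $\{1,\dots,i\}$ to receive a vote needs an entry that is not a delegation into this set. Within the first $h$ levels only agent $i$ has one, at level $h$. The rank is again at least $h(n-h)$.

In both profiles, giving agent $1$ her backup vote and everyone else level $1$ is consistent and has rank $n+h$. ∎

**Remark 1.** A bound of $\Omega(n^2)$ for these five procedures also holds on repetition-free $\mathcal L$-profiles, for every fixed language $\mathcal L$. Take $F$ and $z_2,\dots,z_k$ as in Theorem 2. For each agent $b$, add her own direct voters $b_2,\dots,b_k$ for these values, and replace each delegation to $b$ by $F(b,b_2,\dots,b_k)$. Both arguments above go through, and the number of agents grows by a factor of $k$.

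### 5.2 Discussion

The table gives the worst-case average level $\mathrm{opt}(\boldsymbol B)/n$ when there is no further limit on the length of ballots. Majorities are taken on a binary issue.

| Ballots | Lower bound | Upper bound |
|---|---|---|
| Liquid | $1+\nu(n)/n$ | $1+\nu(n)/n$ |
| Valid, language of arity $k$ | $\Omega(n^{k-1}\log n)$ | $O(n^{k-1}\log n)$ |
| Repetition-free, majorities of 3 | $\Omega(\log^2n)$ | $O(\log^3n)$ |
| Repetition-free, majorities of 5 | $\Omega(n^{1/2}/\log n)$ | $O(n^{1/2}\log^2n)$ |
| Repetition-free, majorities of 7 | $\Omega(n^{2/3}/\log n)$ | $O(n^{2/3}\log^2n)$ |

Forbidding repeated delegations keeps the average agent near the top of her ballot in the single-agent case. For multi-agent delegations, forbidding repeated delegates gives a much stronger guarantee. Under that rule, an efficient procedure achieves a polylogarithmic average level for majorities of three, where the greedy procedures can be linear. For majorities of five, no procedure can offer a polylogarithmic guarantee.

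## 6 Conclusion

We studied the best worst-case rank available to any unravelling procedure. We found it exactly for Liquid (Theorem 1), and up to a constant factor for valid ballots over any finite language (Theorem 2). For repetition-free ballots over finite Boolean languages of width at least two that are monotone or closed under duality, the width determines it up to polylogarithmic factors (Theorems 3 and 4). Although MinSum is hard to compute in general, its worst-case guarantee can be matched efficiently to the same precision.

**Future work.** The logarithmic gaps between Theorems 3 and 4 remain open. In particular, we do not know whether average level $O(\log^2 \ell)$ is always possible for repetition-free majorities of three. Theorem 3 also does not cover larger domains, or Boolean languages that are neither monotone nor closed under duality, where the exponent may depend on more than the width. Finally, we have not examined whether our guarantees are compatible with the participation axioms studied in [3, 10].
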